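# FULL NEWTON STEPS FOR LCP BASED ON A CLASS OF SMOOTHING FUNCTIONS: INTERIOR PARAMETERS CAN BEAT BOTH ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing functions $\phi_\theta$ of Zhu and Hao run from the Fischer–Burmeister type ($\theta=0$) to the minimum type ($\theta=1$). We ask which $\theta$ lets Newton's method dispense with a line search on the largest class of linear complementarity problems. Set the smoothing parameter to zero. Let $R(\theta,\varepsilon)$ be the largest number in $[0,1]$ such that full steps converge, in every dimension and from every starting point, whenever $C=(\varepsilon I-M)(\varepsilon I+M)^{-1}$ satisfies $\rho(|C|)<R(\theta,\varepsilon)$. It is known that $R(1,\varepsilon)=1/2$. We prove that $R(\theta,\varepsilon)>1/2$ for every $\theta\in[0,1)$. For $\varepsilon\le1/2$, the choice $\theta=1-2\varepsilon$ gives $R>0.56$, and this level requires $1-\theta$ to be of order $\varepsilon$. For $\varepsilon\le1/300$, this choice is strictly better than both endpoints. We also give a positive definite problem in three variables on which, with sufficiently small positive smoothing, full steps converge globally for $\theta\in[1/2,7/8]$ but not for $\theta=0$ or $\theta=1$.

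AMS Mathematics Subject Classification: 65K05, 90C33.

Key words and phrases: Linear complementarity problem, Smoothing function, Full Newton step, Absolute value equation, Global convergence.

## 1. Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear complementarity problem (LCP) asks for $x\in\Re^n$ with

$$x\ge0,\qquad F(x):=Mx+q\ge0,\qquad x^TF(x)=0. \tag{1}$$

Zhu and Hao [1] treat such problems, and nonlinear ones, by a Newton method of Qi–Sun–Zhou type [2]. It is built on the functions

$$\phi_\theta(\mu,a,b)=(1+\mu)(a+b)-\sqrt{\theta(1-\mu)^2(a-b)^2+(1-\theta)[(a+\mu b)^2+(b+\mu a)^2]+2\mu^2}, \tag{2}$$

where $\theta\in[0,1]$. At $\mu=0$, these connect the Fischer–Burmeister function [3] to $2\min\{a,b\}$ through the family of Kanzow and Kleinmichel [4].

The experiments in [1] favour interior values of $\theta$. In particular, the only three runs in Table 1 of [1] whose evaluation counts indicate no backtracking have $\theta=0.5$ or $0.75$. The convergence theory in [1] does not distinguish between parameters. This suggests a question: *can an interior $\theta$ make the line search unnecessary on a larger class of problems than either endpoint, and where should $\theta$ lie?*

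Full steps have been studied mostly for $\theta=1$, $\mu=0$. This is the Newton-min method, which Ben Gharbia and Gilbert [5] showed can cycle for P-matrices of order three. It is also the generalized Newton method for the absolute value equation

$$v=C|v|+c,\qquad C=(\varepsilon I-M)(\varepsilon I+M)^{-1},\qquad c=-(I+C)q. \tag{3}$$

Equation (3) is equivalent to (1) whenever $\varepsilon>0$ and $C$ exists. A small $C$ means that $M$ is close to $\varepsilon I$, so $\varepsilon$ represents the scale of the problem.

Mangasarian [6] obtained global convergence under the bound $\|C\|_2<1/4$, which was later relaxed to $1/3$ [7, 8]. The work closest to ours is that of Griewank, Bernt, Radons and Streubel [7]. They proved convergence for $\rho(|C|)<1/2$ and showed by cyclic examples that $1/2$ cannot be increased. For matrices with additional structure, see [9].

Let $R(\theta,\varepsilon)$ be the corresponding sharp constant for $\phi_\theta(0,\cdot,\cdot)$; Definition 3.2 is the precise version. It is unchanged when $\varepsilon$ is replaced by $1/\varepsilon$. For $\varepsilon\le1$ and $\tau=(1-\theta)/(2\varepsilon)$, we prove the following.

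(a) Every $\theta<1$ passes the barrier $1/2$:
$$\tfrac1{20}\min\{\tau,\tau^{-1}\}\le R(\theta,\varepsilon)-\tfrac12\le\min\{6\tau,\,4\tau^{-1/3}\}.$$
The gain therefore stays away from zero exactly when $1-\theta$ is comparable to $\varepsilon$.

(b) For $\varepsilon\le1/300$, an interior parameter beats both endpoints:
$$R(1-2\varepsilon,\varepsilon)>0.56>R(0,\varepsilon)>R(1,\varepsilon).$$

(c) For fixed $\tau\le1/\sqrt{17}$, the limit of $R$ as $\varepsilon\to0$ is exactly $\big(1+\sqrt{(1-\tau)/(1+\tau)}\big)^{-1}$.

These statements hold for $\mu=0$ and concern all dimensions at once. We also separate the interior from both endpoints for the smoothed iteration of [1] with unit steps, on one problem of order three. We do not determine the exact value of $\sup_\theta R(\theta,\varepsilon)$, and we make no claim about iteration counts under a line search.

Section 2 studies the gradient of $\phi_\theta$. Section 3 states the algorithm and reduces it to a recursion for slopes. Section 4 proves (a)–(c), and Section 5 treats positive smoothing. Absolute values are taken entrywise, and $\rho$ is the spectral radius. The interval $[0,\infty]$ has its compact topology, with $1/0=\infty$ and $1/\infty=0$. Throughout,
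$$\kappa:=(1-\theta)/2\in[0,1/2].$$

## 2. Preliminaries

A P-matrix is a matrix whose principal minors are all positive. Positive definite matrices, symmetric or not, are P-matrices. For a P-matrix, (1) has a unique solution $x^*$ [10].

The square root in (2) equals
$$h=\sqrt{\kappa(1+\mu)^2(a+b)^2+(1-\kappa)(1-\mu)^2(a-b)^2+2\mu^2}.$$
We call a point with $h=0$ a *kink*. The only kink for $\theta<1$ is the origin, and the kinks for $\theta=1$ are the points $(0,a,a)$. Elsewhere $\phi_\theta$ is smooth. For $0\le\mu\le1$, the Cauchy–Schwarz inequality gives $|\partial_ah|,|\partial_bh|\le1+\mu$, and also $|\partial_ah+\partial_bh|\le2\sqrt\kappa(1+\mu)$. Hence

$$\partial_a\phi_\theta\ge0,\qquad\partial_b\phi_\theta\ge0,\qquad\partial_a\phi_\theta+\partial_b\phi_\theta\ge\tfrac12. \tag{4}$$

**Definition 2.1.** Away from kinks, the *slope* of $\phi_\theta$ is $\partial_a\phi_\theta/\partial_b\phi_\theta\in[0,\infty]$. We write $L_s$ for the line $sa+b=0$, with $L_\infty=\{a=0\}$.

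**Lemma 2.2.** *Let $\mu=0$ and $(a,b)\in L_s$. The slope at $(a,b)$ is $g(s)$ if $a>b$, and $1/g(1/s)$ if $a<b$, where*
$$g(s)=\frac{2\kappa s^2}{1+(1+\theta)s+s^2+(1+s)\sqrt{1+2\theta s+s^2}},\qquad g(\infty)=\kappa. \tag{5}$$
*The function $g$ is continuous and nondecreasing, and*
$$\frac{\kappa s^2}{(1+s)^2}\le g(s)\le\frac{\kappa s^2}{1+s^2}\le\min\{\kappa,\ \kappa s^2,\ s/4\}. \tag{6}$$

*Proof.* The slope is constant along rays. At $(1,-s)$ we have $h=\sqrt{1+2\theta s+s^2}$, and the slope is $(h-1-\theta s)/(h+s+\theta)$. Formula (5) follows from
$$h^2-(1+\theta s)^2=(1-\theta^2)s^2$$
and
$$(h+1+\theta s)(h+s+\theta)=(1+\theta)\big[1+(1+\theta)s+s^2+(1+s)h\big].$$
Continuity covers $s=\infty$, and exchanging $a$ and $b$ covers $a<b$.

The denominator in (5), divided by $s^2$, is decreasing in $s$, so $g$ is nondecreasing. Since $\sqrt{1+s^2}\le h\le1+s$, that denominator lies between $2(1+s^2)$ and $2(1+s)^2$. This gives (6). □

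## 3. Algorithm

The function $\phi_\theta(0,\cdot,\cdot)$ is positively homogeneous. By Euler's identity, its linearization at a point of slope $s$ vanishes exactly on $L_s$. Newton's method for the system $\phi_\theta(0,x_i,F_i(x))=0$, $i=1,\dots,n$, therefore takes the following form.

**Algorithm 3.1.** (Full-step Newton algorithm)

**S0** Choose $\theta\in[0,1]$ and $x^0\in\Re^n$. Set $k:=0$.

**S1** For each $i$, let $s_i^k$ be the slope of $\phi_\theta$ at $(0,x_i^k,F_i(x^k))$.

**S2** Compute $x^{k+1}$ from the linear system $(x_i^{k+1},F_i(x^{k+1}))\in L_{s_i^k}$, $i=1,\dots,n$.

**S3** Set $k:=k+1$ and go to S1.

At a kink we use a limiting slope. For $k=0$ any limiting slope is allowed. For $k\ge1$ the kink is the origin of $L_{s_i^{k-1}}$, and we allow the slope of either half of that line. For $\theta=1$, this is the usual freedom in breaking ties.

**Theorem 3.1.** *Let $M$ be a P-matrix. The system in S2 has a unique solution $X(s)$ for every $s\in[0,\infty]^n$, and $X$ is continuous. Moreover,*
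$$s_i^{k+1}=\begin{cases}g(s_i^k),&\sigma_i(k)=+,\\ 1/g(1/s_i^k),&\sigma_i(k)=-,\end{cases} \tag{7}$$
*where the label $\sigma_i(k)$ is the sign of $x_i^{k+1}-F_i(x^{k+1})$. Either label may occur when this number is zero.*

*Proof.* After row scaling, the system has matrix $D+(I-D)M$, where $D=\operatorname{diag}(s_i/(1+s_i))$. Its determinant is affine in each $D_{ii}$. At the vertices of $[0,1]^n$ it equals $1$ or a principal minor of $M$, so it is positive on the whole cube. Lemma 2.2 gives (7). □

Now fix $\varepsilon>0$ such that $C$ in (3) exists, and put
$$v(k)=\varepsilon x^{k+1}-F(x^{k+1}),\qquad w(k)=\varepsilon x^{k+1}+F(x^{k+1}),\qquad d_i(k)=\frac{\varepsilon-s_i^k}{\varepsilon+s_i^k}\in[-1,1].$$
Step S2 is equivalent to
$$v(k)=Cw(k)+c,\qquad w_i(k)=d_i(k)v_i(k), \tag{8}$$
and $\sigma_i(k)v_i(k)\ge0$. The point $x^{k+1}$ solves (1) exactly when $w(k)=|v(k)|$.

If $\rho(|C|)<1$, then (8) is uniquely solvable for all slopes. The determinant in the last proof then never vanishes on the cube, so $M$ is a P-matrix. Every pair $(C,c)$ with $\rho(|C|)<1$ comes from an LCP, with $M=\varepsilon(I-C)(I+C)^{-1}$.

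**Definition 3.2.** The *radius* $R(\theta,\varepsilon)$ is the largest $\alpha\in[0,1]$ with the following property. For every $n$, every $M$ with $\rho(|C|)<\alpha$ and every $q$, all runs of Algorithm 3.1 converge to $x^*$.

Exchanging $x$ and $F(x)$ preserves the algorithm and replaces $(M,\varepsilon,C)$ by $(M^{-1},1/\varepsilon,-C)$. Thus $R(\theta,\varepsilon)=R(\theta,1/\varepsilon)$.

## 4. Convergence of Algorithm 3.1

In this section $0<\varepsilon\le1$. We put
$$\tau=\frac\kappa\varepsilon,\qquad p=\frac{1-\tau}{1+\tau},\qquad p'=\frac{(1+\kappa)^2-\tau}{(1+\kappa)^2+\tau},\qquad r_0=\frac{\sqrt{17}-1}4.$$

For $\theta=1$, the factor $d_i$ jumps between $-1$ and $1$, and the passage from $v_i$ to $w_i$ can double an oscillation. When $\tau$ is near $1$, a jump up from $-1$ first stops at an intermediate value. We measure the effect of this stop by a seminorm on sequences.

Fix $r\in[r_0,1]$ and let $\eta=2r^2+r-2$. Then
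$$0\le\eta\le r^2,\qquad 1+\eta\le r(1+r)\le2r,\qquad 1+r^3\le2r,\qquad(1+r)+(1+\eta)=2r(1+r). \tag{9}$$
For a bounded real sequence $v$, let $N_k(v)$ be the least $\nu$ such that, for all $t,u\ge k$,
$$|v(t)-v(u)|\le\nu, \tag{10a}$$
$$|(1+r)v(t)-v(t+1)-rv(u)|\le2r\nu, \tag{10b}$$
$$\big|(1+r)[v(t)+v(t+1)-v(t+2)]-v(t+3)-rv(u)\big|\le2r(1+r)\nu. \tag{10c}$$
In each expression the coefficients sum to zero. Hence $N(v):=\lim_kN_k(v)$ is a seminorm that vanishes exactly on convergent sequences.

**Lemma 4.1.** *Let $v$ be a bounded real sequence with labels $\sigma(t)\in\{+,-\}$ such that $\sigma(t)v(t)\ge0$ and both labels occur infinitely often. Let $w(t)=d(t)v(t)$, where $|d(t)|\le1$ and*

*(H1) $d(t)\le0$ if $\sigma(t-1)=-$;*

*(H2) $d(t)\ge-\eta$ if $\sigma(t-1)=+$;*

*(H3) $d(t)\le r^2$ if $\sigma(t-2)=-$ and $\sigma(t-1)=+$.*

*Then $N(w)\le(1+r)N(v)$.*

*Proof.* By homogeneity, it suffices to show that $N_k(v)\le1$ implies $N_{k+2}(w)\le1+r$. Put
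$$m_\pm=\sup_{t\ge k}(\pm v(t))\ge0,\qquad m=\max\{m_+,m_-\}.$$
Then $m_++m_-\le1$, and $|w(t)|\le m$ for $t\ge k$. Below, $t\ge k+2$.

Call $t$ a *switch* if $\sigma(t)\ne\sigma(t-1)$. Call it *critical* if it is a switch and $m_{\sigma(t)}>m_{-\sigma(t)}$. Two consecutive times cannot both be critical.

If $t$ is not a switch, (H1) and (H2) give $w(t)\ge-\eta m$. If $t$ is a noncritical switch, then $|w(t)|\le\min\{m_+,m_-\}\le1-m$. Therefore
$$m-w(t)\le1+\eta\qquad\text{for noncritical }t. \tag{11}$$
If $t$ is critical, apply (10b) at time $t-1$, use $\sigma(t)v(t-1)\le0$, and take the supremum over $u$. This gives $|v(t)|+rm\le2r$, so
$$|v(t)|\le r(2-m),\qquad m-w(t)\le1+r\qquad\text{for critical }t. \tag{12}$$
At a switch, $|v(t-1)|+|v(t)|\le1$. Together with (11), this shows
$$w(t-1)-w(t)\le1+\eta\qquad\text{for all }t. \tag{13}$$
We now verify (10a)–(10c) for $w$, with $\nu=1+r$ and $t,u\ge k+2$.

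*Inequality (10a).* This follows from (11), (12) and $\eta\le r$.

*Inequality (10b).* By (13), (9) and (10a) for $w$,
$$(1+r)w(t)-w(t+1)-rw(u)\le1+\eta+r(1+r)\le2r(1+r).$$
It remains to bound $Y:=w(t+1)+rw(u)-(1+r)w(t)$ by $2r(1+r)$. There are four cases.

Case 1: $t$ is noncritical. By (11), $Y\le(1+r)(m-w(t))\le(1+r)(1+\eta)\le2r(1+r)$.

Case 2: $t$ is critical and $\sigma(t)=+$. By (H2) and (H3), $|d(t+1)|\le r^2$. Hence (12) gives
$$Y\le r^2m+rm+(1+r)r(2-m)=2r(1+r).$$

Case 3: $t$ is critical and $\sigma(t)=\sigma(t-2)=-$. Now $|d(t)|\le r^2$, so
$$Y\le(1+r)\big[m+r^3(2-m)\big]\le(1+r)(1+r^3)\le2r(1+r).$$

Case 4: $t$ is critical, $\sigma(t)=-$ and $\sigma(t-2)=+$. If $v(t+1)\ge0$, then $w(t+1)\le0$ by (H1), and the estimate of Case 2 applies. Otherwise
$$Y\le-v(t+1)+rm_--(1+r)v(t).$$
Since $v(t-2),v(t-1)\ge0$, inequality (10c) for $v$ at time $t-2$ bounds the right side by $2r(1+r)$.

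*Inequality (10c).* Put $\bar w=(w(t+3)+rw(u))/(1+r)$ and $Z=w(t)+w(t+1)-w(t+2)-\bar w$. We need $|Z|\le2r(1+r)$. By (10a) for $w$ and (13),
$$Z=[w(t)-\bar w]+[w(t+1)-w(t+2)]\le(1+r)+(1+\eta).$$
At most one of $t$ and $t+1$ is critical, so (11) and (12) give
$$-Z\le[m-w(t)]+[m-w(t+1)]\le(1+r)+(1+\eta).$$
The identity in (9) finishes the proof. □

**Theorem 4.2.** *If $r\in[r_0,1]$ satisfies $r^2\ge p'$ and $2r^2+r-2\ge-p$, then $R(\theta,\varepsilon)\ge1/(1+r)$.*

*Proof.* Let $\rho(|C|)<1/(1+r)$. Relations (7) and (8) keep their form under a common positive diagonal scaling of $v$ and $w$. By the Perron–Frobenius theorem, we may therefore assume $(1+r)\|C\|_\infty<1$. Then (8) shows that $v(k)$ is bounded.

We check (H1)–(H3) for each component, using (6) and (7). After the label $-$, the slope is at least $1/\kappa>\varepsilon$, which gives (H1). After the label $+$, it is at most $\kappa$, so $d_i\ge p\ge-\eta$. After the labels $-,+$, it is at least $g(1/\kappa)\ge\kappa/(1+\kappa)^2$, so $d_i\le p'\le r^2$.

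If $\sigma_i$ changes infinitely often, Lemma 4.1 gives $N(w_i)\le(1+r)N(v_i)$. If $\sigma_i$ is eventually $+$ or eventually $-$, then $s_i^k\to0$ or $s_i^k\to\infty$, respectively. In that case $w_i-\sigma_iv_i\to0$, so $N(w_i)=N(v_i)$. Now (8) yields
$$\max_iN(v_i)\le(1+r)\|C\|_\infty\max_iN(v_i).$$
Hence every $N(v_i)$ is zero, and $v(k)$ converges.

If $\sigma_i$ changes infinitely often, the limit of $v_i$ is $0$. So in all cases $w_i-|v_i|\to0$. Thus $x^{k+1}=(v(k)+w(k))/(2\varepsilon)$ converges to the solution of (1). □

For upper bounds we use the cyclic matrices of [7]. The orbit in part (i) below extends their cycle to $\theta<1$. Part (ii) uses a different, slower orbit. We write $g^j$ for the $j$-th iterate of $g$.

**Lemma 4.3.** *Let $0<\alpha\le3/5$. Each of the following conditions implies $R(\theta,\varepsilon)\le\alpha$.*

*(i) $\tau\le1$ and*
$$\alpha P\Big(1+\frac{\alpha p}{1-\alpha Q}\Big)>1,\qquad\text{where}\quad P=\frac{1-\varepsilon\kappa}{1+\varepsilon\kappa},\quad Q=\frac{\varepsilon-\kappa^3}{\varepsilon+\kappa^3}.$$

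*(ii) There are $j\ge1$ and $0<S'\le\varepsilon\le S$ with $g^j(1/\kappa)\ge S$, $g^j(S)\le S'$ and*
$$\alpha(P+Q)>1,\qquad\text{where}\quad P=\frac{S-\varepsilon}{S+\varepsilon},\quad Q=\frac{\varepsilon-S'}{\varepsilon+S'}.$$

*Proof.* Let $C$ be $\alpha$ times the cyclic shift, and let $c=(1,\dots,1)^T$. Then $\rho(|C|)=\alpha$, and (8) reads
$$v_{l+1}=1+\alpha d_lv_l\qquad(l\bmod n).$$
The solution of (3) has all components equal to $1/(1-\alpha)>0$. It is enough to find a run in which $v(k)$ has a negative component infinitely often.

We have $\|v\|_\infty\le5/2$, and hence $v_l\ge-1/2$ for all $l$. Three facts follow.

(F1) If $d_l\ge0$, then $v_{l+1}>0$.

(F2) If $d_l\le0$, then $|v_{l+1}|\le13/10$, and so $v_{l+2}>0$.

(F3) If $d_l\ge Q\ge0$ for the $n-2$ indices preceding $i$, then $v_i\ge\Sigma_n:=\sum_{m=0}^{n-4}(\alpha Q)^m$.

Note that $\Sigma_n\to1/(1-\alpha Q)$ as $n\to\infty$.

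(i) Choose $n$ with $\alpha P(1+\alpha p\Sigma_n)>1$. Say that $s$ is in state $A_i$ if $s_i\ge1/\kappa$, $s_{i-1}\le\kappa$, and all other slopes are at most $\kappa^3$. In this state $d_i\le-P$, $d_{i-1}\ge p\ge0$, and all other $d_l$ are at least $Q$.

By (F1), $v_l>0$ for $l\ne i+1$. By (F3), $v_{i-1}\ge\Sigma_n$, so
$$v_{i+1}\le1-\alpha P(1+\alpha p\Sigma_n)<0.$$
By (6) and (7), the next slope vector is in state $A_{i+1}$. Starting from $x^0=X(s)$ with $s$ in state $A_1$ gives the required run.

(ii) Choose $n\ge5$ with $\alpha P\Sigma_n>1$. Say that $s$ is in state $B_i$ if $s_i\ge S$ and $s_l\le S'$ for $l\notin\{i,i+1\}$. In this state, (F1) and (F2) give $v_l>0$ for $l\ne i+1$, and (F3) gives $v_{i+1}\le1-\alpha P\Sigma_n<0$.

State $B_i$ therefore persists while $g$ is applied repeatedly to $s_i$, until $s_i$ drops below $S$. At that moment
$$s_i<S,\qquad s_{i+1}\ge1/\kappa,\qquad s_l\le S'\quad(l\notin\{i,i+1\}).$$
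After each of the next $j$ steps we have $s_{i+1}\ge g^j(1/\kappa)\ge S$, whatever the labels are. By induction, (F1) and (F2) give $v_l>0$ in each of these steps for all $l\notin\{i+1,i+2\}$. The slopes outside $\{i,i+1,i+2\}$ thus remain at most $S'$, and at the end $s_i\le g^j(S)\le S'$. This is state $B_{i+1}$. Starting from $x^0=X(s)$ with $s$ in state $B_1$ gives the required run. □

**Theorem 4.4.** *Let $0<\varepsilon\le1$, $\theta\in[0,1]$ and $\tau=(1-\theta)/(2\varepsilon)$.*

*(1) $R(1,\varepsilon)=1/2$, and for $\theta<1$,*
$$\tfrac1{20}\min\{\tau,\tau^{-1}\}\le R(\theta,\varepsilon)-\tfrac12\le\min\{6\tau,\,4\tau^{-1/3}\}.$$

*(2) If $\varepsilon\le1/2$, then $R(1-2\varepsilon,\varepsilon)\ge(\sqrt{17}-3)/2>0.56$. Conversely, $R(\theta,\varepsilon)\ge0.56$ implies $1/18<\tau<1458$.*

*(3) If $\varepsilon\le1/300$, then $R(0,\varepsilon)<0.557$. Hence $\theta=1-2\varepsilon$ has a strictly larger radius than both endpoints.*

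*(4) For fixed $\tau\in[0,1/\sqrt{17}]$,*
$$\lim_{\varepsilon\to0}R(1-2\tau\varepsilon,\varepsilon)=\Big(1+\sqrt{\tfrac{1-\tau}{1+\tau}}\Big)^{-1}.$$

*Proof.* (1) Put $\delta=\min\{\tau,1/\tau\}$ and $r=1-\delta/5\ge r_0$. Since $(1+\kappa)^2\le9/4$,
$$1-p'\ge\frac{8\tau}{9+4\tau}\ge\frac{8\delta}{13}\ge1-r^2.$$
Also $2r^2+r-2\ge5r-4=1-\delta\ge-p$. Theorem 4.2 gives $R\ge1/(2-\delta/5)\ge1/2+\delta/20$.

In Lemma 4.3(i) we have $P,Q\ge p$, so its condition holds whenever $2\alpha p>1$. If $\tau<1/11$, then $1/(2p)<3/5$, and therefore
$$R\le\frac1{2p}=\frac12+\frac\tau{1-\tau}\qquad(\tau<1/11). \tag{14}$$
Together with the lower bound, this recovers the value $R(1,\varepsilon)=1/2$ of [7].

Next let $\omega=(4\tau)^{1/3}>11$. In Lemma 4.3(ii) take $j=1$, $S=\omega\varepsilon$ and $S'=\varepsilon/\omega$. By (6),
$$g(1/\kappa)\ge\frac{4\kappa}9=\frac{\omega^3\varepsilon}9\ge S.$$
Since $\kappa\varepsilon=\kappa^2/\tau\le\omega^{-3}$, we also have $g(S)\le\kappa\omega^2\varepsilon^2\le S'$. Here $P=Q=(\omega-1)/(\omega+1)>5/6$, so
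$$R\le\frac1{2P}=\frac12+\frac1{\omega-1}\qquad(\omega>11). \tag{15}$$
In their ranges, (14) and (15) imply the bounds $6\tau$ and $4\tau^{-1/3}$. Outside those ranges, the respective bounds exceed $1/2$ and follow from $R\le1$.

(2) For $\tau=1$ we have $p=0$ and $p'\le5/13<r_0^2$. Theorem 4.2 applies with $r=r_0$, and $1/(1+r_0)=(\sqrt{17}-3)/2$. If $\tau\le1/18$ or $\tau\ge1458$, then (14) or (15) gives $R\le1/2+1/17<0.56$.

(3) Let $\theta=0$. In Lemma 4.3(ii) take $j=2$, $S=9\varepsilon\le0.03$ and $S'=\varepsilon/1000$. Formula (5) gives $g(2)=4/(7+3\sqrt5)>0.29$ and $g(0.29)>0.03$, so $g^2(2)\ge S$. By (6), $g^2(S)\le S^4/8\le S'$. Hence
$$R(0,\varepsilon)\le\Big(\frac45+\frac{999}{1001}\Big)^{-1}<0.557.$$

(4) Here $p'\ge p\ge r_0^2$, and $p'\to p$ as $\varepsilon\to0$. Theorem 4.2 with $r=\sqrt{p'}$ gives $\liminf R\ge1/(1+\sqrt p)$.

In Lemma 4.3(i), both $P$ and $Q$ tend to $1$. The limiting condition is $\alpha^2p>(1-\alpha)^2$, that is, $\alpha>1/(1+\sqrt p)$. Since $1/(1+\sqrt p)<3/5$, the matching upper bound follows. □

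## 5. Positive smoothing and an example

We return to the iteration of [1], with every step length equal to one. Let $H(\mu,x)$ have the components $e^\mu-1$ and $\phi_\theta(\mu,x_i,F_i(x))$, $i=1,\dots,n$. Fix $\gamma\in(0,1)$. Starting from $z^0=(\bar\mu,x^0)$ with $\bar\mu>0$, define $z^k=(\mu_k,x^k)$ by
$$H(z^k)+H'(z^k)(z^{k+1}-z^k)=e^{\mu_k}\gamma\min\{1,\|H(z^k)\|^2\}\,(\bar\mu,0). \tag{16}$$
For this iteration, $s_i^k$ denotes the slope at $(\mu_k,x_i^k,F_i(x^k))$.

**Lemma 5.1.** *Let $M$ be a P-matrix and $\bar\mu\le1-\gamma$. Then (16) is well defined and $0<\mu_k\le\bar\mu$. Moreover:*

*(i) $\|x^{k+1}-X(s^k)\|\le K\bar\mu(1+\|x^k\|)$, with $K$ independent of $\bar\mu$, $x^0$ and $k$;*

*(ii) there is a neighbourhood of $z^*=(0,x^*)$, independent of $\bar\mu$, such that every run entering it converges to $z^*$.*

*Proof.* The first row of (16) gives $0<\mu_{k+1}\le\mu_k^2/2+\gamma\bar\mu$, so $\mu_k\le\bar\mu$ by induction. We have
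$$\phi_\theta-a\,\partial_a\phi_\theta-b\,\partial_b\phi_\theta=-2\mu^2/h,\qquad \partial_\mu\phi_\theta=O(1+|a|+|b|),$$
and $h\ge\sqrt2\mu$. The other rows of (16) therefore read
$$\partial_a\phi_\theta\,x_i^{k+1}+\partial_b\phi_\theta\,F_i(x^{k+1})=O\big(\bar\mu(1+\|x^k\|)\big).$$
By (4), Theorem 3.1 and compactness, the matrices of these systems have uniformly bounded inverses. This proves (i), and it shows that $H'(z)^{-1}$ is bounded near $z^*$ for $\mu>0$.

The map $H$ is composed of smooth maps and the Euclidean norm, so it is semismooth. Thus $H(z)-H'(z)(z-z^*)=o(\|z-z^*\|)$; see [11]. The right side of (16) is $O(\|z^k-z^*\|^2)$, uniformly in $\bar\mu$. Hence $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$, which proves (ii). □

**Corollary 5.2.** *Let $\rho(|C|)<R(\theta,\varepsilon)$, and suppose that the run of Algorithm 3.1 from $x^0$ meets no kink. Then (16), started at $(\bar\mu,x^0)$, converges to $z^*$ for all sufficiently small $\bar\mu$.*

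*Proof.* By Lemma 5.1(i) and the continuity of slopes, each fixed iterate of (16) tends to the corresponding iterate of Algorithm 3.1 as $\bar\mu\to0$. Now apply Lemma 5.1(ii). □

The next example needs no assumption about kinks, and it covers the values $\theta=0.5$ and $0.75$ singled out in [1]. Its matrix is a scalar multiple of one of the cyclic type used in [5] to make Newton-min cycle.

**Example 5.3.** Let
$$M=\frac1{80}\begin{pmatrix}4&0&5\\5&4&0\\0&5&4\end{pmatrix},\qquad q=-(1,1,1)^T.$$
The symmetric part of $80M$ has eigenvalues $9,\frac32,\frac32$, so $M$ is positive definite. The solution is $x^*=X(0)=\frac{80}9(1,1,1)^T$.

**Theorem 5.4.** *In Example 5.3, fix $\theta$ and let $\bar\mu>0$ be sufficiently small.*

*(1) If $\theta\in[1/2,7/8]$, then (16) converges to $z^*$ from every $x^0\in\Re^3$.*

*(2) If $\theta=0$ or $\theta=1$, then (16) fails to converge to $z^*$ for a nonempty open set of points $x^0$.*

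*Proof.* Indices are taken modulo $3$. For finite slopes put $\lambda_i=4+80s_i$. Solving S2 gives
$$X_i(s)=\frac{80(\lambda_{i-1}\lambda_{i-2}-5\lambda_{i-2}+25)}{\lambda_1\lambda_2\lambda_3+125}.$$
Let $\zeta_i(s)=X_i(s)-F_i(X(s))=(1+s_i)X_i(s)$. Dividing numerator and denominator by $\lambda_1\lambda_2\lambda_3$ extends this formula to infinite slopes. On all of $[0,\infty]^3$ we obtain
$$\operatorname{sign}\zeta_i(s)=\operatorname{sign}\big(s_{i-1}-\chi(s_{i-2})\big),\qquad\chi(t)=\frac{80t-21}{80(80t+4)}. \tag{17}$$
The function $\chi$ is increasing, at most $1/80$, and negative on $[0,1/4]$.

By Lemma 5.1(i), for small $\bar\mu$ there is a fixed closed ball that every run enters and that no run leaves. We may take it to contain the range of $X$ in its interior.

(1) Here $1/16\le\kappa\le1/4$. We first prove a claim: *if a sequence $s^k$ satisfies $s_i^{k+1}=g(s_i^k)$ whenever $\zeta_i(s^k)>0$, then $s^k\to0$.*

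If $\zeta(s^k)>0$ for some $k$, then all slopes at step $k+1$ are at most $1/4$. By (17), all later signs are positive, and $s^k\to0$.

Otherwise, every $k$ has an index $i_k$ with $\zeta_{i_k}(s^k)\le0$. By (17), this requires
$$s^k_{i_k-1}\le1/80,\qquad t_k:=s^k_{i_k-2}>1/4,$$
so $i_k$ is unique. At step $k+1$, only the slope with index $i_k$ can exceed $1/4$. Hence $i_{k+1}=i_k+2$, and (17) gives $g(t_k)\le\chi(t_{k+1})$. Taking suprema, we get $g(t)\le\chi(t)$ for $t=\sup_kt_k$. With $u=1/t\in[0,4)$, inequality (6) now yields
$$\frac{\kappa}{(1+u)^2}\le g(t)\le\chi(t)\le\frac{1-u/4}{80}.$$
This is impossible, since $(1+u)^2(1-u/4)\le125/27<5\le80\kappa$. The claim is proved.

Let $U$ be an open neighbourhood of $x^*$. Suppose that runs avoiding $U$ exist for a sequence $\bar\mu\to0$. Discard the iterates that precede entry into the fixed ball, and take a diagonal subsequence. This gives a limit sequence $(x^k,s^k)$ with $x^k\notin U$ and, by Lemma 5.1(i), $x^{k+1}=X(s^k)$.

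Slopes are continuous away from kinks, so Lemma 2.2 shows that the limit sequence satisfies the hypothesis of the claim. Hence $x^k\to x^*$, a contradiction. For small $\bar\mu$, every run therefore enters $U$, and Lemma 5.1(ii) completes the proof.

(2) We first consider the unsmoothed recursion (7). Interiors are taken relative to $[0,\infty]^3$.

For $\theta=1$, let $B=[0,0.0008]^2\times[1,\infty]$. By (17), the signs on $B$ are $(+,-,+)$. After one step, $(s_3,s_1,s_2)=(0,0,\infty)$ lies in the interior of $B$.

For $\theta=0$, let $B=[0,0.0008]^2\times[0.29,0.31]$. Since $\chi(0.29)>0.001$, the signs on $B$ are again $(+,-,+)$. By (5) and (6), one step gives
$$s_1\le0.0002,\qquad2\le s_2\le2.01,\qquad0.03\le s_3\le0.036.$$
Here all signs are positive. A second step gives
$$s_1<0.0001,\qquad0.29<s_2<0.30,\qquad s_3<0.0007.$$
So $(s_3,s_1,s_2)$ lies in the interior of $B$.

In both cases, the compact set $B$ is carried into the interior of a cyclically shifted copy of itself, and no $\zeta_i$ vanishes on the way. By Lemma 5.1(i) and uniform continuity, the same inclusions and signs hold for (16) inside the fixed ball when $\bar\mu$ is small.

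Take $x^0$ near an iterate of such an unsmoothed run whose slope vector lies in the interior of a shifted copy of $B$. The problem is invariant under cyclic shifts, so the pattern repeats forever. Thus $x^k-F(x^k)$ has a negative component infinitely often, whereas $x^*-F(x^*)>0$. □
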